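\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pr}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\bf Asymptotic Aggregation in the Stochastic Growth Model with Risk Sensitive Agents and Power Felicity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} We study Pareto optimal growth with finitely many risk sensitive agents. They share a discount factor and the felicity function $c^\sigma$, $0<\sigma<1$, while their risk sensitive coefficients $\gamma_i$ and Pareto weights are arbitrary positive numbers. For a smooth concave technology with non-degenerate, possibly unbounded, i.i.d.\ shocks and two standard drift conditions, we prove that the initial distribution of wealth is forgotten. Consumption shares converge almost surely and geometrically to constants proportional to $\gamma_i^{-1/\sigma}$, and investment approaches the optimal policy of a single risk sensitive agent. With multiplicative shocks the whole economy has a unique limiting distribution. The proof rests on an explicit supermartingale that does not depend on the dynamics of aggregate consumption. It also yields convergence of the shares in exchange economies with bounded endowments and non-vanishing risk. For every smooth concave non-power felicity with $u(0)=0$, $u'(0)=\infty$ and $u''<0$, inequality between identical agents persists in some risky finite-state economy.

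\section{Introduction}

This paper asks how consumption is divided in the long run in a one-sector stochastic growth model with $N$ agents who share risk efficiently. Agent $i$ ranks consumption plans by the recursion of Hansen and Sargent (1995),
\begin{equation}\label{hs}
V^i_t=u(c^i_t)-\frac{\beta}{\gamma_i}\ln E_t\,e^{-\gamma_iV^i_{t+1}},\qquad \beta\in(0,1),\quad\gamma_i>0.
\end{equation}
B\"auerle and Ja\'skiewicz (2018) treat the case $N=1$. They obtain the Bellman equation, the Euler equation and a stationary distribution of income. In applications such as Tallarini (2000), a single agent of this kind stands for a population. Under expected utility with a common power felicity this is harmless. Consumption shares are then constant, so aggregates do not depend on them and initial inequality lasts forever (see Chatterjee (1994) for the deterministic model). With $u(c)=c^\sigma$, however, the preferences (\ref{hs}) are not homothetic. The Pareto weights respond to shocks and become $N-1$ additional state variables. One would like to know where they go, and whether the one-agent model describes such an economy at all.

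Without uncertainty, convergence of Pareto weights under recursive utility was studied by Lucas and Stokey (1984), Epstein (1987) and Benhabib et al.\ (1988). The stabilising force there is impatience that increases with wealth. Kan (1995) describes Pareto optima under uncertainty. The work closest to ours is Anderson (2005), who derives the law of motion of the weights for the preferences (\ref{hs}) in endowment economies. For a common power felicity he finds a unique interior steady state, which is stable for positive powers and unstable for negative ones. The limiting shares below are his steady state. Colacito et al.\ (2019) and Borovi\v{c}ka (2020) analyse survival in other endowment economies with recursive utility, and Ma et al.\ (2026) study risk sensitive agents in incomplete markets. To our knowledge, global convergence was not known for arbitrarily many agents with either production or serially dependent aggregate risk.

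We assume that $\beta$ and $u(c)=c^\sigma$, $0<\sigma<1$, are common to all agents, and put
\begin{equation}\label{shares}
a_i:=\gamma_i^{-1/\sigma},\qquad a:=\sum_ia_i,\qquad s_i:=a_i/a,\qquad\gamma:=a^{-\sigma}.
\end{equation}
Our results are of three kinds. First, for every efficient allocation we construct a non-negative supermartingale that controls the distance of the consumption shares from $(s_1,\dots,s_N)$. Its drift is negative whenever this distance is positive and some agent bears risk (Theorem \ref{thm1}). Aggregate consumption need not be Markov, stationary or bounded. Second, for bounded aggregate consumption the shares converge whenever aggregate risk does not die out, and the power form of $u$ is necessary for a result of this generality (Theorem \ref{thm2}). Third, in the growth model with non-degenerate shocks and the drift conditions of B\"auerle and Ja\'skiewicz, the convergence is geometric. Investment approaches the optimal policy of their agent with coefficient $\gamma$ (Theorem \ref{thm3}). Thus their model is the long-run form of the $N$-agent economy.

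The economic reason is that a richer agent has more utility at stake. He therefore buys insurance from a poorer one and loses wealth on average. The association inequality used by B\"auerle and Ja\'skiewicz would turn this into a proof if the poorer agent's continuation utility and the utility gap always moved together. With many agents or dependent shocks no such comonotonicity is available. The new ingredient is a correction to the logarithm of the ratio of two Pareto weights, given in (\ref{Lambda}), whose drift has the right sign without it.

Section 2 sets up the model and Section 3 derives the risk sharing equation. Section 4 contains the supermartingale and its consequences for the shares. Section 5 treats the growth model, and Section 6 gives examples. The Appendix lists the quoted results and proves that optimal programs exist.

\section{The Model}

Time is $t=0,1,\dots$, and information is given by a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial. We write $E_t$ and $\Var_t$ for conditional moments. Relations between random variables hold almost surely. The letter $K$ denotes finite constants that may change from line to line.

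For $X$ bounded from below let $\rho_t(X):=-\ln E_te^{-X}$. This map is monotone and concave, and $\rho_t(X)\le E_tX$. Let $q\ge0$ be adapted with $E\sum_t\beta^tq_t^\sigma<\infty$. Define
$$v^T_t(q):=0\quad(t\ge T),\qquad v^T_t(q):=q_t^\sigma+\beta\rho_t(v^T_{t+1}(q))\quad(t<T).$$
As $T\to\infty$ these variables increase to a finite limit $v_t(q)$, which satisfies the same recursion. It is non-decreasing and concave in $q$. In particular, $v_t(\theta q)\ge\theta v_t(q)$ for $\theta\in[0,1]$.

We measure the consumption of agent $i$ in units of $a_i$:
$$q^i_t:=c^i_t/a_i,\qquad v^i_t:=v_t(q^i).$$
Then $V^i_t=v^i_t/\gamma_i$ is his lifetime utility in (\ref{hs}). The shares equal $s_1,\dots,s_N$ exactly when $q^1_t=\dots=q^N_t$. We fix positive weights, label the agents so that $\lambda_1\ge\dots\ge\lambda_N>0$, and consider the objective
\begin{equation}\label{obj}
\sum_i\lambda_ia_iv^i_0 .
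\end{equation}

Let $C_t>0$ be adapted with $E\sum_t\beta^tC_t^\sigma<\infty$. An {\it allocation} of $C$ consists of adapted processes $c^i\ge0$ with $\sum_ic^i_t=C_t$. It is {\it efficient} if it maximises (\ref{obj}).

In the growth model, $\mathcal F_t$ is generated by i.i.d.\ shocks $\xi_1,\dots,\xi_t$ with distribution $\nu$ on $(0,\infty)$. A {\it program} from $x_0>0$ consists of non-negative adapted processes $c^1,\dots,c^N,y$ such that
$$C_t+y_t\le x_t,\qquad x_{t+1}=f(y_t,\xi_{t+1}),\qquad\text{where }C_t:=\sum_ic^i_t.$$
It is {\it optimal} if it maximises (\ref{obj}). Whenever we speak of programs, we assume the following.
\begin{enumerate}
\item[(F)] The function $f$ is Borel. For each $z$, $f(\cdot,z)$ is continuous, concave and strictly increasing, has a continuous derivative $f'(\cdot,z)$ on $(0,\infty)$, and $f(0,z)=0$.
\item[(D1)] The function $H(y):=\int\frac{\nu(dz)}{\beta f'(y,z)}$ satisfies $\lim_{y\to0^+}H(y)<1$.
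\item[(D2)] There is $\alpha\in(0,1)$ such that $\int f(y,z)\nu(dz)\le\alpha y+K$ for all $y\ge0$.
\item[(D3)] For each $y>0$ the variable $f(y,\xi_1)$ is not almost surely constant.
\end{enumerate}
Conditions (D1) and (D2) are those of B\"auerle and Ja\'skiewicz (2018). By (F), mixtures of programs are programs. By (D2), $\sup_tEx_t<\infty$, so all utilities are finite.

\medskip\noindent{\it The problem statement.} We want to describe efficient allocations and optimal programs as $t\to\infty$, for arbitrary weights.

\begin{rmk}
By convexity, every Pareto optimum that gives each agent positive utility maximises (\ref{obj}) for some positive weights. This covers complete market equilibria, where the weights reflect initial wealth.
\end{rmk}

\section{The Risk Sharing Equation}

For a process $q$ with $v_t=v_t(q)$ put
$$\hat v_t:=\rho_t(v_{t+1}),\qquad m_{t+1}:=e^{\hat v_t-v_{t+1}},\qquad M_t:=m_1\cdots m_t,\qquad M_0:=1.$$
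Then $E_tm_{t+1}=1$. If $v_{t+1}+X$ is bounded from below, then
\begin{equation}\label{tilt}
\rho_t(v_{t+1}+X)-\hat v_t=-\ln E_t[m_{t+1}e^{-X}]\le E_t[m_{t+1}X].
\end{equation}
A superscript $i$ indicates that $q=q^i$.

\begin{lem}\label{l1}
(a) $\beta^TE[M_Tv_T]\to0$ as $T\to\infty$.

(b) Fix $n$. If bounded adapted variables $Y_t$ are added to the felicities $q_t^\sigma$ at dates $t\le n$, then $v_0$ changes by $\sum_{t\le n}\beta^tE[M_tY_t]+O(\max_t\|Y_t\|_\infty^2)$.
\end{lem}

\begin{proof}
By (\ref{tilt}), $v_t-v_t^T\ge\beta E_t[m_{t+1}(v_{t+1}-v^T_{t+1})]$ for $t<T$. Hence $\beta^TE[M_Tv_T]\le v_0-v_0^T\to0$. For bounded $X$, the two sides of the inequality in (\ref{tilt}) differ by $O(\|X\|_\infty^2)$. Backward induction gives (b).
\end{proof}

Part (a) of the next lemma is the law of motion of the Pareto weights found by Anderson (2005).

\begin{lem}\label{l2}
Consider an efficient allocation or an optimal program.

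(a) We have $q^i_t>0$, and $\lambda_iM^i_t(q^i_t)^{\sigma-1}$ does not depend on $i$.

(b) If $\tilde q^1,\dots,\tilde q^N$ come from another allocation (respectively, program) that agrees with the given one before date $t$, then
$$\sum_ia_i(q^i_t)^{1-\sigma}\big(v_t(\tilde q^i)-v^i_t\big)\le0.$$
\end{lem}

\begin{proof}
We first show that $C_t>0$ in an optimal program. Take a second program in which agent 1 always consumes $a_1q^\circ_t>0$. If $P(C_t=0)>0$, then $A:=\{C_t=0,\ q^\circ_t\ge\delta\}$ has positive probability for some $\delta>0$. Mix the two programs with weights $1-\varepsilon$ and $\varepsilon$. The resulting consumption is at least $1-\varepsilon$ times the plan obtained from the optimal one by adding $\varepsilon\delta1_A$ to $q^1_t$. By Lemma \ref{l1}(b), the objective gains a term of order $\varepsilon^\sigma$ and loses $O(\varepsilon)$, which is impossible. Hence an optimal program is an efficient allocation of its own aggregate consumption. Clearly it also satisfies $C_t+y_t=x_t$.

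(a) If $P(q^j_t=0)>0$, some event $\{q^j_t=0,\ q^i_t\ge\delta\}$ has positive probability. A transfer of $\varepsilon$ from $i$ to $j$ on this event again gains order $\varepsilon^\sigma$ and loses $O(\varepsilon)$. So all $q^i_t$ are positive. On any $\mathcal F_t$-event contained in $\{q^i_t,q^j_t\ge\delta\}$, small transfers are possible in both directions. Lemma \ref{l1}(b) then gives the asserted equality.

(b) Suppose the sum is positive on some $A\in\mathcal F_t$ with $P(A)>0$. We may assume that the differences $Y^i:=v_t(\tilde q^i)-v^i_t$ are bounded on $A$. On $A$, mix the given plan and the alternative with weights $1-\varepsilon$ and $\varepsilon$. By concavity, $v^i_t$ changes by at least $\varepsilon1_AY^i$. The objective therefore changes by at least
$$\varepsilon\beta^tE\Big[1_A\sum_i\lambda_ia_iM^i_tY^i\Big]+O(\varepsilon^2).$$
By (a) this is positive for small $\varepsilon$, a contradiction.
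\end{proof}

For $i\le j$ define
$$r^{ij}_t:=(1-\sigma)\ln\frac{q^i_t}{q^j_t}=\ln\frac{\lambda_iM^i_t}{\lambda_jM^j_t},\qquad b:=\frac{1-\sigma}{\sigma}.$$
When the pair is fixed, we write $r_t=r^{ij}_t$, $D_t=v^i_t-v^j_t$ and $\hat D_t=\hat v^i_t-\hat v^j_t$. Then $(q^i_t)^\sigma=e^{r_t/b}(q^j_t)^\sigma$. Lemma \ref{l2}(a) gives the {\it risk sharing equation}
\begin{equation}\label{rs}
e^{r_{t+1}}m^j_{t+1}=e^{r_t}m^i_{t+1},\qquad\text{that is,}\qquad r_{t+1}+D_{t+1}=r_t+\hat D_t=:S_t .
\end{equation}
In particular, the sum $r_{t+1}+D_{t+1}$ is known one period in advance.

\begin{lem}\label{l3}
In an efficient allocation, for $i<j$ and all $t$,
$$r_t\ge0,\qquad v^j_t\le v^i_t\le e^{r_t/b}v^j_t,\qquad\hat v^j_t\le\hat v^i_t\le e^{r_t/b}\hat v^j_t .$$
\end{lem}

\begin{proof}
Apply Lemma \ref{l2}(b) with $\tilde q^i=\tilde q^j=(a_iq^i+a_jq^j)/(a_i+a_j)$ from date $t$ on. By concavity of $v_t$ we get $D_t\big((q^j_t)^{1-\sigma}-(q^i_t)^{1-\sigma}\big)\le0$. Thus $r_tD_t\ge0$ for all $t$.

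We have $r_0\ge0$. Assume that $r_t\ge0$. Since $r_{t+1}D_{t+1}\ge0$, equation (\ref{rs}) gives $r_{t+1}\ge0$ on $\{S_t\ge0\}$ and $r_{t+1}\le0$ on $\{S_t<0\}$. On the latter event, $E_t[m^j_{t+1}e^{r_{t+1}}]=e^{r_t}\ge1$ forces $r_{t+1}=0$. Hence $r_t\ge0$ for all $t$. It follows that $q^i\ge q^j$ and $D_t,\hat D_t\ge0$.

For the upper bound fix $\eta>0$ and put
$$X_t:=\frac{D_t}{e^{(r_t+\eta)/b}-1},\qquad \phi_t(d):=\frac{d}{e^{(S_t-d+\eta)/b}-1},\quad 0\le d\le S_t .$$
The function $\phi_t$ is increasing and convex, being a product of two non-negative functions with these properties. By (\ref{rs}), $X_{t+1}=\phi_t(D_{t+1})$. Moreover, $D_t=(e^{r_t/b}-1)(q^j_t)^\sigma+\beta\hat D_t$, and $\hat D_t\le E_t[m^j_{t+1}D_{t+1}]$ by (\ref{tilt}). Jensen's inequality yields
$$X_t\le(q^j_t)^\sigma+\beta\phi_t(\hat D_t)\le(q^j_t)^\sigma+\beta E_t[m^j_{t+1}X_{t+1}].$$
Taking $X=-v^j_{t+1}$ in (\ref{tilt}) gives $v^j_t\ge(q^j_t)^\sigma+\beta E_t[m^j_{t+1}v^j_{t+1}]$. Therefore the sequence $\beta^tE[M^j_t(X_t-v^j_t)^+]$ is non-decreasing. Since $M^j_t=e^{r_0-r_t}M^i_t$, it is at most
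$$\frac{e^{r_0}}{e^{\eta/b}-1}\,\beta^tE[M^i_tv^i_t],$$
which tends to zero by Lemma \ref{l1}(a). Thus $X_t\le v^j_t$. Letting $\eta\to0$, we obtain $v^i_t\le e^{r_t/b}v^j_t$. The last inequality follows from $v^i_t-e^{r_t/b}v^j_t=\beta(\hat v^i_t-e^{r_t/b}\hat v^j_t)$.
\end{proof}

\section{The Long-Run Shares}

Let $N\ge2$. For $x\ge0$ define
$$\psi(x):=\int_0^1e^{-\theta x}d\theta,\qquad\chi(x):=1-x\psi(x+b)=e^{-x-b}+b\psi(x+b)=\frac{b+xe^{-x-b}}{x+b}.$$
The function $\chi$ is decreasing and $b/(x+b)\le\chi(x)\le1$. On the set $\mathcal D:=\{(r,v,w):0<w\le v\le e^{r/b}w\}$ put
\begin{equation}\label{Lambda}
\Lambda(r,v,w):=r-g\,(1-\chi(w)),\qquad\text{where }g:=r-b\ln\frac vw\in[0,r].
\end{equation}
Then $\chi(w)r\le\Lambda\le r$. By Lemma \ref{l3} we may define
$$L_t:=\sum_{i<j}\Lambda(r^{ij}_t,v^i_t,v^j_t),\qquad R_t:=r^{1N}_t,\qquad\tau_t:=\max_i\sqrt{\Var_t\,e^{-v^i_{t+1}}}.$$
Here $R_t$ measures inequality, and $\tau_t\le1$ measures the risk borne by the most exposed agent. Finally, let $k:=be^{-b}/36$.

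\begin{thm}\label{thm1}
Every efficient allocation has the following properties.
\begin{itemize}
\item[(a)] For all $t$ we have $R_t/(1+v^N_t/b)\le L_t\le N^2R_t$ and
$$E_tL_{t+1}\le L_t-k\tau_t^2\min\{R_t,\tau_t\}.$$
\item[(b)] There is a finite random variable $\Xi$ such that for all $t$
$$\max_i\Big|\ln\frac{c^i_t}{s_iC_t}\Big|\le\frac{R_t}{1-\sigma}\le\Xi\,(1+v^N_t)\exp\Big(-\frac k{N^2}\sum_{n<t}\tau_n^3\Big).$$
\end{itemize}
\end{thm}

One step of the utility recursion consists of two operations. The agent takes a certainty equivalent, and then he discounts it and adds current felicity. We treat them separately, starting with the second.

\begin{lem}\label{l4}
If $(r,v,w)\in\mathcal D$ and $u\ge0$, then $\Lambda(r,v,w)\le\Lambda(r,\,e^{r/b}u+\beta v,\,u+\beta w)$.
\end{lem}

\begin{proof}
Multiplying $(v,w)$ by $\beta$ leaves $g$ unchanged and increases $\chi(w)$, so $\Lambda$ does not decrease. Adding $(e^{r/b}u,u)$ to $(v,w)$ leaves $d:=w-e^{-r/b}v\in[0,w)$ unchanged and increases $w$. For fixed $d$,
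$$g\,(1-\chi(w))=-bw\ln(1-d/w)\cdot\psi(w+b)$$
is a product of two non-negative non-increasing functions of $w$. So again $\Lambda$ does not decrease.
\end{proof}

\begin{lem}\label{l5}
Let $(r,v,w)$ be a random point of $\mathcal D$ such that $r+v-w$ equals a constant $S$. Put $\hat v:=-\ln Ee^{-v}$, $\hat w:=-\ln Ee^{-w}$ and $\hat r:=S-\hat v+\hat w$, and assume that $(\hat r,\hat v,\hat w)\in\mathcal D$. Let $\tau$ be the larger of the standard deviations of $e^{-v}$ and $e^{-w}$. Then
$$E\Lambda(r,v,w)\le\Lambda(\hat r,\hat v,\hat w)-k\tau^2\min\{\hat r,\tau\}.$$
\end{lem}

\begin{proof}
Let $\mu(x):=x+b\ln x$, an increasing bijection of $(0,\infty)$ onto $\mathbb R$. For $s\in[0,S]$ put
$$\ell_s(x):=\mu^{-1}(\mu(x)-s),\qquad p(s):=\max\{w,\ell_s(v)\},\qquad\hat p(s):=\max\{\hat w,\ell_s(\hat v)\}.$$
Since $S=\mu(v)-\mu(w)+g$, the path $p$ descends from $v$ to $w$ and then stays at $w$ on an interval of length $g$. Also $\chi(x)\mu'(x)=b/x+e^{-x-b}$. The substitution $x=\ell_s(v)$ therefore gives
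\begin{equation}\label{path}
\int_0^S\chi(p(s))\,ds=\int_w^v\chi(x)\mu'(x)\,dx+g\chi(w)=\Lambda(r,v,w)+e^{-b}(e^{-w}-e^{-v}).
\end{equation}
The same formula holds with hats.

Next we compare $p$ with $\hat p$. The function $\ell=\ell_s$ satisfies $\ell(x)\le x$, so $\ell'(x)=\mu'(x)/\mu'(\ell(x))\in(0,1]$. It is convex, because
$$(\ln\ell')'(x)=b\mu'(x)\Big(\frac1{(\ell(x)+b)^2}-\frac1{(x+b)^2}\Big)\ge0.$$
With $\theta:=\ell'(\hat v)\in(0,1]$, convexity and Jensen's inequality give
$$Ee^{-\ell(v)}\le e^{-\ell(\hat v)}Ee^{-\theta(v-\hat v)}\le e^{-\ell(\hat v)}.$$
Together with $Ee^{-w}=e^{-\hat w}$, this shows that $Ee^{-p(s)}\le e^{-\hat p(s)}$.

In the variable $A=e^{-x}\in(0,1]$, the function $\chi$ equals $e^{-b}A+b\int_0^1e^{-\theta b}A^\theta d\theta$. This is increasing in $A$, with second derivative at most $-be^{-b}/6$. Consequently,
$$E\chi(p(s))\le\chi(\hat p(s))-3k\Var e^{-p(s)}.$$
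The last term in (\ref{path}) has expectation $e^{-b}(e^{-\hat w}-e^{-\hat v})$. Integrating over $s$, we get
$$E\Lambda(r,v,w)\le\Lambda(\hat r,\hat v,\hat w)-3k\int_0^S\Var e^{-p(s)}\,ds .$$
Since $\mu'\ge1$, the map $s\mapsto e^{-p(s)}$ is $1$-Lipschitz, and so is its standard deviation. The latter equals $\tau$ at an endpoint of $[0,S]$. Hence the integral is at least
$$\int_0^{\min\{S,\tau\}}(\tau-s)^2ds\ge\tfrac13\tau^2\min\{S,\tau\}.$$
It remains to note that $S\ge\hat r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The bounds on $L_t$ follow from $\chi(w)r\le\Lambda\le r$ and $0\le r^{ij}_t\le R_t$. Fix $i<j$. By (\ref{rs}) and Lemma \ref{l3}, we can apply Lemma \ref{l5} to the conditional law of $(r_{t+1},v^i_{t+1},v^j_{t+1})$ given $\mathcal F_t$, with $\hat r=r_t$. By Lemma \ref{l4} with $u=(q^j_t)^\sigma$,
$$\Lambda(r_t,\hat v^i_t,\hat v^j_t)\le\Lambda(r_t,v^i_t,v^j_t).$$
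Thus every term of $L_t$ is a supermartingale. Let agent $l$ attain the maximum in $\tau_t$. The pairs $(1,l)$ and $(l,N)$, one of which may be trivial, contribute an expected decrease of at least
$$k\tau_t^2\big(\min\{r^{1l}_t,\tau_t\}+\min\{r^{lN}_t,\tau_t\}\big)\ge k\tau_t^2\min\{R_t,\tau_t\}.$$
This proves (a).

The first inequality in (b) holds because $c^i_t/(s_iC_t)=q^i_t/(C_t/a)$, and both $q^i_t$ and $C_t/a$ lie in $[q^N_t,q^1_t]$. Put $\varepsilon_t:=k\tau_t^3/N^2$. Since $\tau_t\le1$, part (a) gives
$$E_tL_{t+1}\le L_t-\varepsilon_t\min\{L_t,N^2\}.$$
Hence $L_t$ converges and $\sum_t\varepsilon_t\min\{L_t,N^2\}<\infty$. On $\{\sum_t\varepsilon_t<\infty\}$, assertion (b) follows from the boundedness of $(L_t)$. On the complement, $L_t\to0$, so $L_t\le N^2$ eventually. There (b) follows because
$$L_t\exp\Big(\sum_{n<t}\varepsilon_n1_{\{L_n\le N^2\}}\Big)$$
is a non-negative supermartingale and thus has bounded paths.
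\end{proof}

The quantity $\tau_t$ is endogenous. The next theorem replaces it by a condition on aggregate consumption and shows that the power form of $u$ cannot be dispensed with.

\begin{thm}\label{thm2}
\begin{itemize}
\item[(a)] Let $(C_t)$ be uniformly bounded and put $G_t:=\sum_{n\ge0}\beta^nC_{t+n}^\sigma$. In every efficient allocation, $c^i_t/C_t\to s_i$ for all $i$, almost surely on the event $\{\limsup_t\Var_tG_t>0\}$.
\item[(b)] Let $u:\mathbb R_+\to\mathbb R_+$ be continuous, with $u(0)=0$, and twice continuously differentiable on $(0,\infty)$, with $u'>0>u''$ and $u'(0+)=\infty$. Suppose that $u$ is not a multiple of a power function. Consider two agents with preferences (\ref{hs}) and $\gamma_1=\gamma_2$. Then there exist a process $C$ driven by an irreducible four-state Markov chain, and an efficient allocation of it, in which $u'(c^2_t)/u'(c^1_t)$ is a constant greater than one. In this allocation $\Var_tV^i_{t+1}$ equals a fixed positive number at every even date.
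\end{itemize}
\end{thm}

\begin{proof}
(a) All utilities are bounded. By Theorem \ref{thm1}(b), it suffices to show that $\Var_tG_t\to0$ on $\{\tau_t\to0\}$. Put $\zeta_t:=\sum_i|\ln m^i_t|$. Boundedness gives $E_t\zeta_{t+1}\le K\tau_t$. The variable
$$\theta_t:=(q^1_t/C_t)^\sigma=\Big(\sum_ia_ie^{-r^{1i}_t/(1-\sigma)}\Big)^{-\sigma}$$
lies in $[a^{-\sigma},a_1^{-\sigma}]$, and $|\theta_{t+1}-\theta_t|\le K\zeta_{t+1}$ by (\ref{rs}). Iterating the identity $v^1_t=\theta_tC_t^\sigma+\beta v^1_{t+1}+\beta\ln m^1_{t+1}$, we obtain
$$|v^1_t-\theta_tG_t|\le K\sum_{n\ge1}\beta^n\zeta_{t+n}.$$
Therefore
$$\Var_tG_t\le KE_t|G_t-v^1_t/\theta_t|\le KE_t\sup_{n\ge t}\tau_n .$$
By Proposition \ref{p3}(b), the right-hand side tends to $K\limsup_t\tau_t$.

(b) Let $U(p)$ be the felicity at the consumption level where $u'=e^{-p}$. It is defined on an interval $(-\infty,p_0)$, has a continuous positive derivative, and $U(-\infty)=0$.

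Suppose that for each $r>0$ the ratio $U'(p+r)/U'(p)$ does not depend on $p$. Then $\ln U'$ is affine, so $U$ is a multiple of $e^{\kappa p}$ with $\kappa>0$. This means that $u^{1/\kappa}u'$ is constant, so $u$ is a multiple of $c^{\kappa/(1+\kappa)}$. As this is excluded, for some $r>0$ the map
$$(p_1,p_2)\mapsto\big(U(p_1+r)+\beta U(p_2+r),\ U(p_1)+\beta U(p_2)\big)$$
has a non-zero Jacobian somewhere. Its image then contains an open set. We can thus choose pairs $(p^l_1,p^l_2)$, $l=1,2$, with images $(A_l+d,A_l)$, where $A_1\ne A_2$.

At each odd date let an independent fair coin select $l$. Agent 2 consumes so that his marginal utility is $e^{-p^l_1}$ at that date and $e^{-p^l_2}$ at the next. At date $0$ it is $e^{-p^1_2}$. The marginal utility of agent 1 is always $e^{-r}$ times that of agent 2. Let $C_t:=c^1_t+c^2_t$.

At odd dates each agent's utility is $A_l$ plus a constant, and at even dates no information arrives. This gives the claim on variances. It also shows that the two agents have the same process $M_t$, formed from $v^i_t=\gamma_iV^i_t$. By (\ref{tilt}), concavity of $u$ and boundedness, any other allocation $\tilde c$ changes $V^i_0$ by at most
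$$\sum_t\beta^tE\big[M_tu'(c^i_t)(\tilde c^i_t-c^i_t)\big].$$
With the weights $e^r$ and $1$ these bounds sum to zero. Hence the allocation is efficient.
\end{proof}

\begin{rmk}
Some risk is needed in (a): if $C$ is deterministic, all constant positive shares are efficient. The limits $s_i$ depend on the $\gamma_i$ only through their ratios. So arbitrarily weak risk sensitivity removes the dependence on initial wealth that is present under expected utility.
\end{rmk}

\section{Stationary Distributions}

We now turn to the growth model. Let $V$, $i^*$ and $c^*$ be the value function and the optimal investment and consumption policies of a single agent with felicity $c^\sigma$ and the coefficient $\gamma$ from (\ref{shares}). Their properties are listed in Proposition \ref{p1}. His income follows the Markov chain
\begin{equation}\label{chain}
X_{t+1}=f(i^*(X_t),\xi_{t+1})
\end{equation}
on $(0,\infty)$. The chain is {\it globally stable} if it has a stationary distribution $\pi^*$ to which the law of $X_t$ converges weakly from every initial state.

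\begin{thm}\label{thm3}
Assume (F) and (D1)--(D3). For every $x_0>0$ and all positive weights an optimal program exists, and every optimal program has properties (a) and (b).
\begin{itemize}
\item[(a)] There are a constant $\vartheta\in(0,1)$, independent of $x_0$ and of the weights, and a finite random variable $\Xi$ such that
$$\max_i|c^i_t/C_t-s_i|+|y_t-i^*(x_t)|\le\Xi\,\vartheta^t\quad\text{for all }t.$$
\item[(b)] If the chain (\ref{chain}) is globally stable, then $(x_t,c^1_t,\dots,c^N_t)$ converges in distribution to $(X,s_1c^*(X),\dots,s_Nc^*(X))$, where $X\sim\pi^*$.
\item[(c)] The hypothesis of (b) holds if $f(y,z)=zF(y)+hy$, where $0\le h<1$ and $F$ is concave and increasing with $F(0)=0$.
\end{itemize}
\end{thm}

Existence is proved in the Appendix. For the rest, we show that the economy often visits a compact set on which some agent must bear risk. Let $\widehat V$ be as in Proposition \ref{p1}. Concavity of $v_t$ and backward induction with the Bellman equation give, for every program,
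\begin{equation}\label{upper}
\sum_is_iv^i_t\le v_t(C/a)\le\gamma\big[(x_t-y_t)^\sigma+\beta\widehat V(y_t)\big]\le\gamma V(x_t).
\end{equation}
In particular, $v^i_t\le\gamma V(x_t)/s_i\le K(1+x_t^\sigma)$. In Lemmas \ref{l6}--\ref{l8} the program is optimal. The constants do not depend on $x_0$, and they depend on the weights only through their order.

\begin{lem}\label{l6}
We have
\begin{align}
(q^1_t)^{\sigma-1}&\le K(1+x_t^\sigma)/x_t,\label{lowc}\\
(q^1_t)^{\sigma-1}&\ge\beta E_t\big[m^1_{t+1}(q^1_{t+1})^{\sigma-1}f'(y_t,\xi_{t+1})\big].\label{euler}
\end{align}
\end{lem}

\begin{proof}
From date $t$ on, multiply all consumption and investment by $1-\varepsilon$, and give $\varepsilon x_t$ to agent 1 at date $t$. This is feasible by (F). Apply Lemma \ref{l2}(b), divide by $\varepsilon$ and let $\varepsilon\to0$. Using $q^i_t\le q^1_t$ and (\ref{upper}), we get
$$\sigma x_t\le\sum_ia_i(q^i_t)^{1-\sigma}v^i_t\le(q^1_t)^{1-\sigma}a\gamma V(x_t).$$
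This gives (\ref{lowc}).

Note that $y_t>0$, since $C_{t+1}>0$. On an $\mathcal F_t$-event contained in $\{q^1_t\ge\delta\}$, let agent 1 invest $\varepsilon$ of his consumption and consume the additional output at date $t+1$. Truncate his gain in felicity at $n\varepsilon$ and apply Lemma \ref{l1}(b). Letting $\varepsilon\to0$ and then $n\to\infty$, we obtain (\ref{euler}) by dominated and monotone convergence.
\end{proof}

The next lemma applies to agent 1 the Foster--Lyapunov function of B\"auerle and Ja\'skiewicz (2018), whose construction builds on Nishimura and Stachurski (2005).

\begin{lem}\label{l7}
Let $Z_t:=\big((q^1_t)^{\sigma-1}e^{-v^1_t}\big)^{1/2}$ and $W_t:=Z_t+x_t+1$. There are $\alpha_1\in(0,1)$ and $K_1>0$ with $E_tW_{t+1}\le\alpha_1W_t+K_1$. For each $B$ there is a compact set $J\subset(0,\infty)$ such that $x_t,y_t\in J$ on $\{W_t\le B\}$.
\end{lem}

\begin{proof}
We first show that for each $\delta>0$ there is $\delta'\in(0,\delta]$ such that $y_t\ge\delta'$ on $\{x_t\ge\delta\}$. On this event the left-hand side of (\ref{euler}) is bounded, by (\ref{lowc}). The right-hand side is at least the value at $y=y_t$ of
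$$\beta\int e^{-\gamma V(f(y,z))/s_1}\big(f(y,z)/a_1\big)^{\sigma-1}f'(y,z)\,\nu(dz).$$
By Fatou's lemma this tends to infinity as $y\to0$, which proves the claim. Since $Z_t^2\ge(x_t/a_1)^{\sigma-1}e^{-\gamma V(x_t)/s_1}$, the second assertion of the lemma follows.

By (D1), choose $\delta$ with $H(\delta)e^{\gamma V(\delta)/s_1}<1$. On $\{x_t\le\delta\}$, the Cauchy--Schwarz inequality, (\ref{euler}) and the monotonicity of $H$ give
$$(E_tZ_{t+1})^2\le H(y_t)\,\beta E_t[Z_{t+1}^2f'(y_t,\xi_{t+1})]\le H(\delta)(q^1_t)^{\sigma-1}\le H(\delta)e^{\gamma V(\delta)/s_1}Z_t^2 .$$
On $\{x_t>\delta\}$ we have $x_{t+1}\ge\delta'f'(\delta',\xi_{t+1})$. Also $Z_{t+1}^2\le K(1+1/x_{t+1})$ by (\ref{lowc}). As $H(\delta')<\infty$, the variable $E_tZ_{t+1}$ is bounded on this event. Adding (D2) completes the proof.
\end{proof}

\begin{lem}\label{l8}
For each compact $J\subset(0,\infty)$ there is $\tau>0$ such that $\tau_t\ge\tau$ on $\{y_t\in J\}$.
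\end{lem}

\begin{proof}
For $\omega\in\mathbb R^N_+$ let $\Phi(x,\omega)$ be the supremum of $\sum_i\omega^iv_0(q^i)$ over all programs from $x$. Write $\mathbf v_t=(v^i_t)_i$ and $\omega^i_t:=a_i(q^i_t)^{1-\sigma}$. We claim that
\begin{equation}\label{front}
\omega\cdot\mathbf v_t\le\Phi(x_t,\omega)\ \text{ for all }\omega,\qquad\omega_t\cdot\mathbf v_t=\Phi(x_t,\omega_t).
\end{equation}
The inequality holds because, after almost every history, the continuation is a program from $x_t$. For each rational $x>0$, choose countably many programs from $x$ whose utility vectors are dense among all such vectors. Switching to one of them on $\{x_t\ge x\}$ is feasible. Hence Lemma \ref{l2}(b) gives $\omega_t\cdot\mathbf v_t\ge\Phi(x,\omega_t)$ for all rational $x\le x_t$. By scaling, $\Phi(x,\omega)\ge(x/x_t)\Phi(x_t,\omega)$, and (\ref{front}) follows.

Let $x<\tilde x$ and $\underline a:=\min_ia_i$. Raising every $q^i_0$ by $(\tilde x-x)/a$ shows that
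$$\Phi(\tilde x,\omega)\ge\Phi(x,\omega)+\eta(x,\tilde x)\sum_i\omega^i,\qquad\eta(x,\tilde x):=\Big(\frac x{\underline a}+\frac{\tilde x-x}a\Big)^\sigma-\Big(\frac x{\underline a}\Big)^\sigma .$$
Fix the history up to date $t$ and draw the next shock twice, independently. Denote the resulting outputs and utility vectors by $(x,\mathbf v)$ and $(\tilde x,\tilde{\mathbf v})$. Suppose that $x<\tilde x$, and apply (\ref{front}) at date $t+1$ with the weights of the second draw. We find that $\tilde v^i\ge v^i+\eta(x,\tilde x)$ for some $i$. For this agent,
$$e^{-v^i}-e^{-\tilde v^i}\ge\eta(x,\tilde x)e^{-K(1+\tilde x^\sigma)}=:\zeta(x,\tilde x).$$
Put $\zeta(x,\tilde x):=0$ for $x\ge\tilde x$, so that $\zeta$ is continuous. Then
$$N\tau_t^2\ge\sum_i\Var_te^{-v^i_{t+1}}\ge\frac12\iint\zeta\big(f(y_t,z),f(y_t,\tilde z)\big)^2\nu(dz)\nu(d\tilde z).$$
As a function of $y_t$, the last expression is positive by (D3) and lower semicontinuous by Fatou's lemma. So it is bounded away from zero on $J$.
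\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) Choose $\alpha_2\in(\alpha_1,1)$ and $B:=K_1/(\alpha_2-\alpha_1)$. Let $n_t$ be the number of dates $n<t$ with $W_n\le B$. By Lemma \ref{l7},
$$W_t\,\alpha_2^{-(t-n_t)}(1+K_1)^{-n_t}$$
is a positive supermartingale, so its paths are bounded. Since $W_t\ge1$,
$$\liminf_t\frac{n_t}t\ge\frac{\ln(1/\alpha_2)}{\ln((1+K_1)/\alpha_2)}>0.$$
By Lemmas \ref{l7} and \ref{l8}, $\sum_{n<t}\tau_n^3\ge\tau^3n_t$ for a constant $\tau>0$. As $\sup_tEx_t<\infty$, the Borel--Cantelli lemma gives $x_t\le t^2$ eventually. Theorem \ref{thm1}(b) now shows that $R_t$ tends to zero at a deterministic geometric rate. This proves the assertion on the shares.

Next apply Lemma \ref{l2}(b) to the program that follows $i^*$ from date $t$ on and divides consumption in the proportions $s_i$. It gives every agent the value $\gamma V(x_t)$. By Lemma \ref{l3},
$$\gamma V(x_t)\le v^1_t\le e^{R_t/b}v^N_t\le e^{R_t/b}\sum_is_iv^i_t .$$
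The function $y\mapsto(x-y)^\sigma+\beta\widehat V(y)$ is strongly concave on $[0,x]$ with modulus $\sigma(1-\sigma)x^{\sigma-2}$. Its maximum $V(x)$ is attained at $i^*(x)$. Hence, by (\ref{upper}),
$$\tfrac12\sigma(1-\sigma)x_t^{\sigma-2}\,(y_t-i^*(x_t))^2\le(1-e^{-R_t/b})V(x_t)\le R_tV(x_t)/b .$$
Since $x_t\le t^2$ eventually, (a) follows.

(b) Let $P$ be the transition operator of (\ref{chain}). Let $\varphi$ be bounded, continuous and non-decreasing on $\mathbb R_+$. The functions $P^n\varphi$ and $\Psi_n(y):=\int P^n\varphi(f(y,z))\nu(dz)$ have the same properties, so they are uniformly continuous. By (a),
$$EP^n\varphi(x_{t+1})-EP^{n+1}\varphi(x_t)=E\big[\Psi_n(y_t)-\Psi_n(i^*(x_t))\big]\to0\quad(t\to\infty).$$
Therefore $E\varphi(x_{t+n})-EP^n\varphi(x_t)\to0$ for each $n$. By global stability and monotonicity, $P^n\varphi\to\int\varphi\,d\pi^*$ uniformly on compact subsets of $(0,\infty)$. By Lemma \ref{l7}, $\sup_tEW_t<\infty$, so $(x_t)$ is tight in $(0,\infty)$. It follows that $E\varphi(x_t)\to\int\varphi\,d\pi^*$, and thus $x_t$ converges in distribution to $\pi^*$. Finally, (a) and $C_t=x_t-y_t$ give $c^i_t-s_ic^*(x_t)\to0$.

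(c) The chain is increasing and Feller. It is tight from every initial state by Lemma \ref{l7}, whose proof also applies to $N=1$. By Proposition \ref{p2} it remains to show that the chain is order reversing. As in Brock and Mirman (1972), we compare fixed points of the extreme maps.

Let $z_-<z_+$ be the endpoints of the support of $\nu$. If $z_+=\infty$, the order of two independent chains can be reversed in one step. So let $z_+<\infty$ and put $T_\pm(x):=z_\pm F(i^*(x))+hi^*(x)$. Take $x\ge x'>0$. The sequences $T_-^n(x)$ and $T_+^n(x')$ are monotone, with limits $x_-$ and $x_+$. We have $x_-<\infty$ by (D2), and $x_+>0$ by tightness. If $x_-<x_+$, then $T^n_-(x)<T^n_+(x')$ for some $n$. By continuity, the order is then reversed with positive probability.

Suppose instead that $x_+\le x_-$. Then $T_\pm(x_\pm)=x_\pm$. With $y_\pm:=i^*(x_\pm)$ we have $y_+\le y_-$ and
$$f(y_+,z)\le x_+\le x_-\le f(y_-,z)\qquad\text{for }z\in[z_-,z_+],\ z>0.$$
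Let $Q_\pm$ be the probability measure proportional to $e^{-\gamma V(f(y_\pm,z))}\nu(dz)$. Since $c^*$ is strictly increasing, the Euler equations at $x_+$ and $x_-$ give
\begin{equation}\label{contra}
\int f'(y_+,z)Q_+(dz)\le\frac1\beta<\int f'(y_-,z)Q_-(dz)\le\int f'(y_+,z)Q_-(dz).
\end{equation}
Write $c_\pm:=c^*(f(y_\pm,z))$, so that $c_-\ge c_+$. The functions $i^*$ and $y/F(y)$ are non-decreasing, and hence
$$\frac{c_-}{F(y_-)}\le z-\frac{(1-h)y_-}{F(y_-)}\le z-\frac{(1-h)y_+}{F(y_+)}\le\frac{c_+}{F(y_+)}.$$
Now $\partial_zV(f(y_\pm,z))=\sigma c_\pm^\sigma F(y_\pm)/c_\pm$. So $V(f(y_-,z))-V(f(y_+,z))$ is non-decreasing in $z$, and $dQ_-/dQ_+$ is non-increasing. As $f'(y_+,\cdot)$ is non-decreasing, Proposition \ref{p3}(a) contradicts (\ref{contra}).
\end{proof}

\begin{rmk}
The common discount factor and the common exponent $\sigma\in(0,1)$ are used throughout. We make no claim about unequal discount factors or negative exponents.
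\end{rmk}

\section{Examples}

\begin{ex}{\it A Cobb--Douglas technology.}
Let $x_{t+1}=\xi_{t+1}y_t^\theta+hy_t$ with $\theta\in(0,1)$ and $h\in[0,1)$. Suppose that $\xi_1$ is not constant and that $E\xi_1$ and $E(1/\xi_1)$ are finite. Then (F), (D2) and (D3) hold, and $H(y)\le y^{1-\theta}E(1/\xi_1)/(\beta\theta)$ gives (D1). All parts of Theorem \ref{thm3} apply, for two-point shocks as well as for lognormal ones. For instance, let $N=2$, $\sigma=1/2$ and $\gamma_2=2\gamma_1$. However wealth is divided at the start, with some for each agent, the shares tend to $4/5$ and $1/5$. In the long run the economy invests like one agent with coefficient $2\gamma_1/\sqrt5$.
\end{ex}

\begin{ex}{\it Markov endowments.}
Let $C_t$ be a positive non-constant function of a finite Markov chain with positive transition probabilities. A long run of the highest endowment and a long run of the lowest one give different values of $G_t$. Hence $\Var_tG_t$ is positive in each of the finitely many states. By Theorem \ref{thm2}(a), the shares converge to $s_1,\dots,s_N$ almost surely. The chain need not be stochastically monotone.
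\end{ex}

\section{Appendix}

The first result collects Theorems 1 and 2 and Lemmas 1 and 7 of B\"auerle and Ja\'skiewicz (2018), numbered as in the arXiv version. Their weight condition follows from (D2) with $w(x)=(\varrho+x)^\sigma$ and $\varrho$ large.

\begin{pr}\label{p1}
Assume (F) and (D2), and let $u(c)=c^\sigma$. The value function $V$ is continuous and non-decreasing, $V(0)=0$ and $0\le V(x)\le K(1+x^\sigma)$. The function $\widehat V(y):=-\gamma^{-1}\ln\int e^{-\gamma V(f(y,z))}\nu(dz)$ is concave, and
$$V(x)=\max_{0\le y\le x}\big[(x-y)^\sigma+\beta\widehat V(y)\big].$$
For $x>0$ the unique maximiser $i^*(x)$ lies in $(0,x)$ and defines an optimal policy. Both $i^*$ and $c^*(x)=x-i^*(x)$ are continuous and strictly increasing. Moreover, with $y=i^*(x)$,
$$V'(x)=u'(c^*(x))=\beta\int e^{\gamma\widehat V(y)-\gamma V(f(y,z))}\,u'(c^*(f(y,z)))\,f'(y,z)\,\nu(dz).$$
\end{pr}

The next result is a special case of Theorem 2 in Kamihigashi and Stachurski (2014).

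\begin{pr}\label{p2}
Consider an increasing Feller Markov chain on $(0,\infty)$ that is tight from every initial state. Suppose it is order reversing: for $x\ge x'$, independent copies started at $x$ and $x'$ satisfy $P(X_t\le X'_t)>0$ for some $t$. Then the chain is globally stable.
\end{pr}

For the following facts see Devroye et al.\ (1996, Theorem A.19), Durrett (2019, Section 4.6) and Koml\'os (1967), respectively.

\begin{pr}\label{p3}
(a) A bounded non-decreasing function and a bounded non-increasing function of the same real random variable have non-positive covariance.

(b) If $Y_t\to Y$ almost surely, the $Y_t$ are uniformly bounded and $Y$ is $\sigma(\bigcup_t\mathcal F_t)$-measurable, then $E_tY_t\to Y$ almost surely.

(c) Every $L^1$-bounded sequence has a subsequence such that the Ces\`aro means of each further subsequence converge almost surely to one integrable limit.
\end{pr}

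\begin{proof}[Proof of existence in Theorem \ref{thm3}]
By (D2), Proposition \ref{p3}(c) and a diagonal argument, every sequence of programs from $x_0$ has a subsequence whose Ces\`aro means converge almost surely, at every date, to a program. The functionals $v^n_0$ are concave and continuous under this convergence. Hence the problem with $v^T_0$ in place of $v_0$ has a solution $\pi^T$. Its value increases, as $T\to\infty$, to the supremum of (\ref{obj}).

We need to bound the loss from truncating $\pi^T$ at a date $n<T$, uniformly in $T$. In the rest of the proof $v^i_t$, $\hat v^i_t$ and $m^i_t$ refer to the horizon-$T$ utilities of $\pi^T$. Lemma \ref{l2}, equation (\ref{rs}), the inequality $r_t\ge0$ and (\ref{lowc}) hold at dates before $T$, with the same proofs. By (\ref{lowc}), $q^1_t/x_t$ is bounded away from zero on $\{x_t\ge1\}$. Together with (\ref{upper}), this gives $\varepsilon\in(0,1-\beta]$, independent of $T$, such that
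$$\beta\hat v^1_t=v^1_t-(q^1_t)^\sigma\le(1-\varepsilon)(v^1_t+K).$$

Fix $j$, and put $r_t:=r^{1j}_t$ and $\Delta_t:=v^j_t-v^n_t(q^j)$. Then $\Delta_n\le v^1_n+r_n$. For $t<n$, (\ref{tilt}) and (\ref{rs}) give
$$\Delta_t=\beta\ln E_t\big[m^j_{t+1}e^{\Delta_{t+1}}\big],\qquad E_t\big[m^j_{t+1}e^{v^1_{t+1}+r_{t+1}}\big]=e^{\hat v^1_t+r_t}.$$
By Jensen's inequality for concave powers and backward induction,
$$\Delta_t\le(1-\varepsilon)^{n-t}\big(v^1_t+r_t+(n-t)K\big).$$
Since $r_0=\ln(\lambda_1/\lambda_j)$ and $v^1_0\le K(1+x_0^\sigma)$, we see that $\Delta_0\to0$ as $n\to\infty$, uniformly in $T>n$.

Let $\pi$ be a limit of Ces\`aro means of a subsequence of $(\pi^T)$. By concavity and continuity, its horizon-$n$ objective is at least the supremum of (\ref{obj}) minus a term that vanishes as $n\to\infty$. Hence $\pi$ is optimal.
\end{proof}

For uniformly bounded $C$ the truncation error is at most $K\beta^n$, so the same compactness argument shows that efficient allocations exist.

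\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, E.W., 2005. The dynamics of risk-sensitive allocations. J. Econ. Theory 125, 93--150.
\item B\"auerle, N., Ja\'skiewicz, A., 2018. Stochastic optimal growth model with risk sensitive preferences. J. Econ. Theory 173, 181--200. arXiv:1509.05638.
\item Benhabib, J., Jafarey, S., Nishimura, K., 1988. The dynamics of efficient intertemporal allocations with many agents, recursive preferences, and production. J. Econ. Theory 44, 301--320.
\item Borovi\v{c}ka, J., 2020. Survival and long-run dynamics with heterogeneous beliefs under recursive preferences. J. Polit. Econ. 128, 206--251.
\item Brock, W.A., Mirman, L.J., 1972. Optimal economic growth and uncertainty: the discounted case. J. Econ. Theory 4, 479--513.
\item Chatterjee, S., 1994. Transitional dynamics and the distribution of wealth in a neoclassical growth model. J. Public Econ. 54, 97--119.
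\item Colacito, R., Croce, M.M., Liu, Z., 2019. Recursive allocations and wealth distribution with multiple goods: existence, survivorship, and dynamics. Quant. Econ. 10, 311--351.
\item Devroye, L., Gy\"orfi, L., Lugosi, G., 1996. A Probabilistic Theory of Pattern Recognition. Springer.
\item Durrett, R., 2019. Probability: Theory and Examples, 5th ed. Cambridge University Press.
\item Epstein, L.G., 1987. The global stability of efficient intertemporal allocations. Econometrica 55, 329--355.
\item Hansen, L.P., Sargent, T.J., 1995. Discounted linear exponential quadratic Gaussian control. IEEE Trans. Automat. Control 40, 968--971.
\item Kamihigashi, T., Stachurski, J., 2014. Stochastic stability in monotone economies. Theor. Econ. 9, 383--407.
\item Kan, R., 1995. Structure of Pareto optima when agents have stochastic recursive preferences. J. Econ. Theory 66, 626--631.
\item Koml\'os, J., 1967. A generalization of a problem of Steinhaus. Acta Math. Acad. Sci. Hungar. 18, 217--229.
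\item Lucas, R.E., Stokey, N.L., 1984. Optimal growth with many consumers. J. Econ. Theory 32, 139--171.
\item Ma, Q., Stachurski, J., Wu, B., 2026. Risk sensitivity and stationary equilibrium in incomplete markets. arXiv:2610.30956.
\item Nishimura, K., Stachurski, J., 2005. Stability of stochastic optimal growth models: a new approach. J. Econ. Theory 122, 100--118.
\item Tallarini, T.D., 2000. Risk-sensitive real business cycles. J. Monet. Econ. 45, 507--532.
\end{list}

\end{document}
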